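# ERROR BOUNDS FOR SEMIDEFINITE COMPLEMENTARITY PROBLEMS WITH Z-TRANSFORMATIONS: THE MONOTONE CASE AND THE CASE OF NONPOSITIVE DATA

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove error bounds, on bounded sets, for solvable linear complementarity problems over the semidefinite cone, and over any symmetric cone, when the linear map is a possibly singular Z-transformation. We assume neither strict feasibility, nor strict complementarity, nor uniqueness. If the transformation is monotone, the bound always holds with exponent $1/3$, and this exponent is best possible. We characterize the monotone Z-transformations for which the exponent is always $1$. They include the self-adjoint ones and the Stein ones, and among the normal ones they are exactly those with the pseudo Jordan w-P property. For an arbitrary Z-transformation and a nonpositive constant term, the bound holds with exponent $1/(4r-2)$, where $r$ is the rank, and the order $1/r$ is best possible.

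**Keywords:** Semidefinite Linear Complementarity Problem, Z-transformation, Error Bound, $P_\#$-property, $R_\#$-property, Jordan w-P property.

**MSC:** 90C33, 90C31, 15B48.

## 1. INTRODUCTION

Let $V$ be the space $S^n$ of real symmetric matrices, the space $H^n$ of hermitian matrices, or more generally a Euclidean Jordan algebra of rank $r$, with $\langle x,y\rangle=tr(x\circ y)$. Let $K$ be its cone of squares, and write $x\ge0$ for $x\in K$. For matrices, $K$ is the positive semidefinite cone and $r=n$. Given a linear map $L:V\to V$ and $q\in V$, the *linear complementarity problem* $LCP(L,q)$ asks for an $x$ with
$$x\ge0,\qquad Lx+q\ge0,\qquad\langle x,Lx+q\rangle=0.$$
Its solution set is $SOL(L,q)$, and the first two conditions define the feasible set $FEA(L,q)$. Let $x^+$ be the projection of $x$ onto $K$. The solutions are the zeros of the *natural residual*
$$res(z)=\|z-(z-Lz-q)^+\|.$$
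A solvable problem has an *error bound with exponent* $\theta$ if for every $R>0$ there is a $C=C(L,q,R)$ such that
$$dist(z,SOL(L,q))\le C\,res(z)^\theta\qquad\text{whenever }\|z\|\le R.$$

The map $L$ is *monotone* if $\langle x,Lx\rangle\ge0$ for all $x$. It is a *Z-transformation* [8] if $\langle Lx,y\rangle\le0$ whenever $x,y\ge0$ and $\langle x,y\rangle=0$. The basic examples are the Lyapunov transformation $L_A(X)=AX+XA^*$ and the Stein transformation $S_A(X)=X-AXA^*$.

Following Tao [18], $L$ has the *w-P property* if
$$x\text{ and }Lx\text{ commute},\quad x\circ Lx\le0\ \Longrightarrow\ Lx=0,$$
and the *Jordan w-P property* if this holds without the commutation hypothesis. Jeyaraman, Bisht and Sivakumar [9] studied singular maps by restricting $x$ to the range $R(L)$. This restriction gives the *pseudo w-P* and *pseudo Jordan w-P* properties. The *$P_\#$-property* is the pseudo w-P property with the conclusion $x=0$, and the *pseudo SSM-property* asks for that conclusion only when $x\ge0$. The *$R_\#$-property* means that $SOL(L,0)\cap R(L)=\{0\}$. Gowda [5] has also asked for a study of the complementarity properties of singular Z-transformations. The properties just listed are qualitative, and our aim is a quantitative theory.

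Over the nonnegative orthant, every solvable problem has exponent $1$ [13, 11]. Over the semidefinite cone, exponent $1$ holds for strongly monotone maps [3]. For Lyapunov transformations that are solvable for all data, strong monotonicity is equivalent to Lipschitz continuity of the solution map [1]. When solutions are not unique, Lipschitz bounds for matrix problems are usually obtained under strict complementarity, as in [19]. Without such a hypothesis, the general tool is the theorem of Sturm [16], extended to symmetric cones in [10]. It gives a linear matrix inequality the exponent $2^{-d}$, where the singularity degree $d$ can be as large as $n-1$; see [12] for recent work on this bound. Exponentially small exponents occur even for self-adjoint monotone maps.

We show that the Z-property removes this dependence on the dimension. For a monotone Z-transformation, every solvable problem has exponent $1/3$ (Theorem 3.2). This is best possible (Example 3.3), and neither hypothesis can be dropped (Example 3.4). We then determine when a monotone Z-transformation has exponent $1$ for all data, and show that otherwise some problem has no exponent above $1/2$ (Theorem 3.6). Exponent $1$ holds for every monotone map $\alpha I-\Phi$ with $\Phi(K)\subseteq K$ (Corollary 3.7). For normal Z-transformations with the pseudo w-P property, exponent $1$ for all data is equivalent to the pseudo Jordan w-P property (Theorem 3.8). This also answers the question in [9, Remark 3.15].

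In the second part we drop monotonicity and assume $q\le0$. This covers the homogeneous problem, as well as Lyapunov equations and inequalities with a semidefinite unknown and a semidefinite right-hand side. For every Z-transformation we bound the distance to the solution set and to the feasible set, when these are nonempty. The exponents are governed by an index of $L$ and are at least $1/(4r-2)$ (Theorem 4.4), although the singularity degree can grow linearly with $r$. The $R_\#$-property gives the solution set the exponent $1/2$, and the pseudo SSM-property gives it the exponent $1$ (Corollary 4.5).

Section 2 contains background and two lemmas. Section 3 treats monotone Z-transformations, and Section 4 treats nonpositive data.

## 2. PRELIMINARIES

We use standard facts on Euclidean Jordan algebras from [4, 7]. The unit is $e$, and $\Lambda_x$ is the map $y\mapsto x\circ y$. Elements $x,y$ *commute* if $[\Lambda_x,\Lambda_y]=0$, or equivalently if they have a common Jordan frame. We put $x^-=x^+-x$ and $|x|=x^++x^-$. Elements $x,y\ge0$ with $\langle x,y\rangle=0$ are called *complementary*. Such elements commute and satisfy $x\circ y=0$.

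For an idempotent $c$, let $V(c)=\{x:c\circ x=x\}$, and let $P_c$ be the orthogonal projection onto this subalgebra. For matrices, $P_cX=cXc$. We have $P_c(K)\subseteq K$, and the faces of $K$ are the sets
$$K_c=K\cap V(c)=\{x\ge0:\langle e-c,x\rangle=0\}.$$
The *support* of $x\ge0$ is the least $c$ with $x\in K_c$. If $x\ge0$ and $x_{ab}$ is its Peirce component between orthogonal idempotents $a$ and $b$, then
$$\|x_{ab}\|^2\le2\langle a,x\rangle\langle b,x\rangle.\tag{1}$$
Consequently,
$$\|x-P_cx\|^2\le2\,tr(x)\,\langle e-c,x\rangle\qquad(x\ge0).\tag{2}$$

We write $N(L)$ for the null space of $L$, and $L_{[c]}$ for the map $P_cL$ on $V(c)$. Monotonicity and the Z-property pass from $L$ to $L^*$ and to $L_{[c]}$. A map is *positive* if it sends $K$ into $K$. It is *semipositive stable* if its eigenvalues have nonnegative real parts. Its *index* is the size of its largest Jordan block for the eigenvalue $0$, and is $0$ if the map is invertible.

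The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They depend only on the fixed data and on the bounded set under consideration.

**Theorem 2.1.** *([15, Theorems 3 and 6]) If $L$ is a Z-transformation, then $T_t=\exp(-tL)$ is positive for all $t\ge0$. Moreover, the least real part of an eigenvalue of $L$ is itself an eigenvalue, with an eigenvector in $K$.*

If that eigenvalue is negative, its eigenvector violates both the pseudo SSM and the pseudo w-P property. So a Z-transformation with either property is semipositive stable, as in [9, Lemma 3.5].

Define the bilinear map $B(x,y)=(x\circ y,[\Lambda_x,\Lambda_y])$. It vanishes on complementary pairs.

**Lemma 2.2.** *For $x,y\ge0$ we have $\|B(x,y)\|^2\le C\,tr(x)\,tr(y)\,\langle x,y\rangle$.*

*Proof.* For primitive idempotents $a,b$ we have $B(a,b)=B(a,b-P_{e-a}b)$, so (2) gives $\|B(a,b)\|\le C\langle a,b\rangle^{1/2}$. Take spectral decompositions $x=\sum\lambda_ia_i$ and $y=\sum\mu_jb_j$. Then
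$$\|B(x,y)\|\le C\sum\lambda_i\mu_j\langle a_i,b_j\rangle^{1/2},$$
and the Cauchy–Schwarz inequality completes the proof. □

**Lemma 2.3.** *Let $N$ be a subspace spanned by $N\cap K$, and let $x^0\ge0$. For $x$ in a bounded subset of $K$,*
$$dist\big(x,(x^0+N)\cap K\big)\le C\,dist(x,x^0+N).$$

*Proof.* Let $n_1,\dots,n_l\in K$ span $N$, and let $d$ be the support of $x^*=x^0+\sum n_i$. Then $x^0+N\subseteq V(d)$ and $x^*\ge\kappa d$. Let $x'$ be the point of $x^0+N$ nearest to $x$, and put $\sigma=\|x-x'\|$. Since $x'\in V(d)$ is within $\sigma$ of $K$, we have $x'\ge-\sigma d$. Hence $(\kappa x'+\sigma x^*)/(\kappa+\sigma)$ lies in $(x^0+N)\cap K$. Its distance from $x'$ is at most $\sigma\|x^*-x'\|/\kappa$. □

**Remark 2.4.** Given $z$, put $x=(z-Lz-q)^+$, $y=(z-Lz-q)^-$ and $f=(L-I)(z-x)$. Then
$$x,y\text{ are complementary},\qquad y=Lx+q+f,\tag{3}$$
with $\|z-x\|=res(z)$ and $\|f\|\le C\,res(z)$. So, to obtain an exponent $\theta\le1$, it suffices to show that $dist(x,SOL(L,q))\le C\|f\|^\theta$ for bounded triples satisfying (3).

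In the other direction, the map $(x,y)\mapsto x-(x-y)^+$ is Lipschitz and vanishes on complementary pairs. So if $(z,Lz+q)$ is within $\delta$ of a complementary pair, then $res(z)\le C\delta$.

## 3. $P_\#$-PROPERTY AND MONOTONE PROBLEMS

The main results of this section are Theorems 3.2, 3.6 and 3.8. We begin with elementary properties of monotone Z-transformations. Part (i) below is the familiar argument from the theory of Dirichlet forms. Put $L^s=\frac12(L+L^*)$. For monotone $L$, we have $\langle u,Lu\rangle=0$ if and only if $L^su=0$.

**Lemma 3.1.** *Let $L$ be a monotone Z-transformation.*

(i) *If $L^su=0$, then $L^su^+=L^su^-=0$.*

(ii) *If $a,b$ are complementary and $L^sa=0$, then $\langle La,b\rangle=0$.*

(iii) *$L$ has the w-P property and the $P_\#$-property.*

(iv) *If $Lu=0$, then $Lu^+=Lu^-=0$.*

*Proof.* (i) We have
$$0=\langle u^+,L^su^+\rangle+\langle u^-,L^su^-\rangle+\big(-2\langle L^su^+,u^-\rangle\big),$$
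and all three terms are nonnegative.

(ii) The numbers $\langle La,b\rangle$ and $\langle L^*a,b\rangle$ are nonpositive, and their sum is zero.

(iii) Suppose that $u$ and $v=Lu$ commute and $u\circ v\le0$. Taking traces gives $\langle u,v\rangle=0$, so $u\circ v=0$ and $L^su=0$. A common Jordan frame shows that each of $u^\pm$ is complementary to each of $v^\pm$. By (i) and (ii),
$$\|v\|^2=\langle Lu^+-Lu^-,v^+-v^-\rangle=0.$$
This is the w-P property. Also, $Lu=0$ implies $L^su=0$ and hence $L^*u=0$. Thus $N(L)\perp R(L)$, and the $P_\#$-property follows.

(iv) For $t\ge0$, the map $T_t$ is a positive contraction fixing $u$. So $a=T_tu^+$ satisfies $a\ge u$ and $\|a\|\le\|u^+\|$. Then $\langle a,u^+\rangle\ge\langle u,u^+\rangle=\|u^+\|^2$, which forces $a=u^+$. Now differentiate at $t=0$. □

**Theorem 3.2.** *Let $L$ be a monotone Z-transformation and let $SOL(L,q)\ne\emptyset$. Then $Lx+q$ is the same for all solutions $x$, and $LCP(L,q)$ has an error bound with exponent $1/3$.*

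*Proof.* Let $\bar x$ be a solution and put $\bar y=L\bar x+q$. Let $(x,y,f)$ satisfy (3), and put $u=x-\bar x$. Since $y-\bar y=Lu+f$, complementarity gives
$$\langle u,Lu\rangle+\langle x,\bar y\rangle+\langle\bar x,y\rangle=-\langle u,f\rangle,\tag{4}$$
$$B(u,Lu+f)=-B(x,\bar y)-B(\bar x,y).\tag{5}$$
The three terms on the left of (4) are nonnegative. If $f=0$, they vanish. Then $B(u,Lu)=0$ by (5), and $Lu=0$ by the w-P property. So $\bar y$ does not depend on $\bar x$.

Let $e-d$ be the support of $\bar y$, and put $N=N(L)\cap V(d)$. For any fixed solution $x^0$, we now have
$$SOL(L,q)=(x^0+N)\cap K.$$
By Lemma 3.1(iv), $N$ is closed under taking positive and negative parts. So $N$ is spanned by $N\cap K$, and Lemma 2.3 applies.

Let $(x,y,f)$ range over a bounded set, and take $\bar x$ to be the solution nearest to $x$. Put $\eta=\|u\|$ and $\delta=\|f\|$. Since $\bar y\ge\kappa(e-d)$, relations (2) and (4) give
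$$\|u-P_du\|=\|x-P_dx\|\le C(\delta\eta)^{1/2}.\tag{6}$$
By Lemma 2.3 and the definition of $N$,
$$\eta\le C\,dist(u,N)\le C\big(\|Lu\|+\|u-P_du\|\big)\le C\|Lu\|+C(\delta\eta)^{1/2}.$$
Hence there is a constant $C_0$ such that
$$\eta\le C_0(\|Lu\|+\delta).\tag{7}$$
Also, (4), (5), Lemma 2.2 and boundedness give
$$\|B(u,Lu)\|\le C(\delta\eta)^{1/2}.\tag{8}$$

If $\eta\le2C_0\delta$, we are done. Otherwise (7) shows that $u/\eta$ belongs to the compact set
$$\{w:\|w\|=1,\ \|Lw\|\ge1/(2C_0)\}.$$
By the w-P property, $B(w,Lw)$ does not vanish on this set. Thus $\|B(u,Lu)\|\ge\kappa\eta^2$, and (8) yields $\eta^3\le C\delta$. □

The next example shows that $1/3$ cannot be improved, even for a normal Lyapunov transformation.

**Example 3.3.** Let $E_{jk}$ denote the matrix units. On $H^3$, take
$$A=i\begin{pmatrix}0&1&1\\1&0&0\\1&0&0\end{pmatrix},\qquad Q=E_{33}-L_A(E_{11}).$$
Since $A+A^*=0$, the map $L_A$ is monotone. The matrix $E_{11}$ is a solution, so every solution $X$ has $L_A(X)+Q=E_{33}$.

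For small $t>0$, put $s=\sqrt{1+t^2}$, $z=(s,\ t+2it^2,\ -2it^2)^T$ and $X_t=zz^*$. Then $Az=i(t,s,s)^T$, and
$$Y_t:=L_A(X_t)+Q=\begin{pmatrix}0&2t^3&-it^2-2t^3\\2t^3&4st^2&-ist\\it^2-2t^3&ist&1-4st^2\end{pmatrix}.$$
The lower right $2\times2$ block is positive definite, and $Y_tz=O(t^3)$. Let $G=I-ze_1^*/s$, the projection onto $span(e_2,e_3)$ along $z$. Then $G^*Y_tG$ is complementary to $X_t$ and differs from $Y_t$ by $O(t^3)$. Hence $res(X_t)=O(t^3)$, whereas
$$dist(X_t,SOL(L_A,Q))\ge\|Y_t-E_{33}\|/\|L_A\|\ge t/\|L_A\|.$$
Replacing complex entries by real $2\times2$ blocks gives the same conclusion on $S^6$.

**Example 3.4.** If either hypothesis of Theorem 3.2 is dropped, the exponent can be exponentially small.

(a) Following Sturm [16], let $L$ be the orthogonal projection on $S^n$ with null space
$$\{X:X_{nn}=0,\ X_{jj}=X_{1,j+1}\text{ for }2\le j<n\}.$$
Then $L$ is monotone and $SOL(L,0)=\mathbb R_+E_{11}$. For $z=(1,t,t^2,t^4,\dots,t^{2^{n-2}})^T$, the matrix $zz^T$ has residual $O(t^{2^{n-1}})$. Its distance from the solution set is at least $t$.

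(b) Let $A=\begin{pmatrix}0&-1\\1&1\end{pmatrix}$. This matrix is positive stable and $A+A^T\ge0$, so every problem for $L_A$ has exactly one solution [6]. Let $X=\begin{pmatrix}a&b\\b&c\end{pmatrix}$ be the solution for $Q=diag(-\delta,1)$, where $\delta>0$. Feasibility gives $-2b\ge\delta$. Complementarity and monotonicity give $c\le\delta a$. Thus $\delta^2/4\le ac\le\delta a^2$, so $a\ge\sqrt\delta/2$.

On $(S^2)^k$, define
$$(LX)_j=L_A(X_j)-(X_{j-1})_{11}E_{11},\qquad X_0=0.$$
This is a positive stable Z-transformation. By triangularity, all its problems are uniquely solvable. For $q=(E_{22},\dots,E_{22})$ the solution is $0$. Subtract $\delta E_{11}$ from the first block of $q$. The resulting solutions stay bounded as $\delta\to0$, because $SOL(L,0)=\{0\}$. They have residual $O(\delta)$ for the original problem, and induction gives $(X_k)_{11}\ge\delta^{2^{-k}}/4$.

We next determine when the exponent is $1$. The relevant condition is a singular version of the $P_2'$-property of [2].

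**Definition 3.5.** *$L$ has the w-$P_2'$ property if, for every $u\ge0$ with support $c$,*
$$P_cLu\le0\ \Longrightarrow\ Lu=0.$$

For matrices, the hypothesis reads $UL(U)U\le0$. For monotone $L$ it is equivalent to $P_cLu=0$, and it implies $L^su=0$. Indeed, $\langle u,Lu\rangle=\langle u,P_cLu\rangle$, and $u$ lies in the relative interior of $K_c$.

**Theorem 3.6.** *For a monotone Z-transformation $L$, the following are equivalent:*

(i) *Every solvable $LCP(L,q)$ has an error bound with exponent $1$.*

(ii) *Every solvable $LCP(L,q)$ has an error bound with some exponent greater than $1/2$.*

(iii) *$L$ has the w-$P_2'$ property.*

*Proof.* (i) ⇒ (ii): This is immediate.

(ii) ⇒ (iii): Suppose that $u\ge0$ has support $c$, that $v=Lu\ne0$, and that $P_cv=0$. Take $q=e-c$. Then $0$ is a solution, so Theorem 3.2 gives $SOL(L,q)\subseteq N(L)$. Hence
$$dist(tu,SOL(L,q))\ge t\|v\|/\|L\|\qquad(t>0).$$

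Write $v=v'+v''$, where $q\circ v'=v'/2$ and $v''\in V(q)$. The map $D=4[\Lambda_{v'},\Lambda_q]$ is a derivation with $Dq=v'$, so $\exp(tD)$ is an algebra automorphism. For small $t>0$, the pair
$$\big(\exp(tD)(tu),\ \exp(tD)(q+tv'')\big)$$
is therefore complementary. It differs from $(tu,L(tu)+q)$ by $O(t^2)$. Thus $res(tu)=O(t^2)$, contradicting (ii).

(iii) ⇒ (i): We use the notation of the proof of Theorem 3.2. If exponent $1$ fails for some $q$, there is a bounded sequence of triples with $\delta/\eta\to0$. Pass to a subsequence along which $u/\eta\to a$. By (4), (6) and (7),
$$\langle a,La\rangle=0,\qquad a\in V(d),\qquad La\ne0.$$
Since $P_d(Lu+f)=P_dy\ge0$, the element $w=L_{[d]}a$ is nonnegative. The Z-property and monotonicity give
$$0\le\langle a^-,w\rangle=\langle a^-,La^+\rangle-\langle a^-,La^-\rangle\le0.$$
As $\langle a,w\rangle=0$, both $a^+$ and $a^-$ are complementary to $w$.

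Now apply Lemma 3.1 to $L_{[d]}$. Part (iii) gives $w=0$, and then part (iv) gives $P_dLa^\pm=0$. The supports of $a^\pm$ lie below $d$, so the w-$P_2'$ property yields $La^\pm=0$. This contradicts $La\ne0$. □

**Corollary 3.7.** *Let $L$ be a monotone Z-transformation. Every solvable $LCP(L,q)$ has an error bound with exponent $1$ in each of the following cases:*

(i) *$N(L^s)=N(L)$; for instance, $L$ is self-adjoint.*

(ii) *$L=\alpha I-\Phi$ with $\Phi$ positive; for instance, $L=S_A$.*

*For monotone $L=L_A$, this conclusion holds if and only if $A$ acts as a scalar on $N(A+A^*)$.*

*Proof.* Let $u\ge0$ have support $c$, with $P_cLu=0$. Then $L^su=0$, which settles (i). In case (ii), Lemma 3.1(ii) gives $\langle\Phi u,e-c\rangle=0$. So $\Phi u\in V(c)$, and $Lu=P_cLu=0$.

For $L_A$ we have $\langle X,L_A(X)\rangle=tr((A+A^*)X^2)$. Thus $N(L^s)$ consists of the matrices with range in $N(A+A^*)$. If $A$ acts as a scalar on this subspace, the scalar has real part zero and (i) applies. Conversely, for $z\in N(A+A^*)$ we have $z^*L_A(zz^*)z=0$, so the w-$P_2'$ property gives $L_A(zz^*)=0$. Hence every nonzero vector of $N(A+A^*)$ is an eigenvector of $A$, and $A$ acts as a scalar there. □

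In particular, exponent $1$ holds for all the self-adjoint pseudo SSM Z-transformations of [9, Theorem 3.19]. For normal maps, the gap in Theorem 3.6 is exactly the gap between the commutative and noncommutative properties of [9].

**Theorem 3.8.** *Let $L$ be a normal Z-transformation with the pseudo w-P property or the pseudo SSM-property. Then every solvable $LCP(L,q)$ has an error bound with exponent $1/3$, and the following are equivalent:*

(i) *Every solvable $LCP(L,q)$ has an error bound with exponent $1$.*

(ii) *$L$ has no nonzero purely imaginary eigenvalue.*

(iii) *$L$ has the Jordan w-P property.*

(iv) *$L$ has the pseudo Jordan w-P property.*

*Proof.* The map $L$ is normal and semipositive stable, hence monotone. So Theorem 3.2 applies. The space $E=N(L^s)$ is the real spectral subspace for the eigenvalues on the imaginary axis, and $T_t$ maps $E$ isometrically onto itself.

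If (ii) holds, then $E=N(L)$, and (i) follows from Corollary 3.7. Also, $x\circ Lx\le0$ implies $x\in E$, which gives (iii). Clearly (iii) implies (iv).

Suppose that (ii) fails. We show that (i) and (iv) fail. Let $\omega>0$ be largest such that $i\omega$ is an eigenvalue, and choose $0\ne a\in E$ with $L^2a=-\omega^2a$. By Lemma 3.1(i), $a^\pm\in E$. So $T_ta^+$ and $T_ta^-$ are complementary, and
$$|T_ta|=T_t|a|\qquad(t\ge0).$$
The left side has period $\pi/\omega$, because $T_{\pi/\omega}a=-a$. The right side is a finite combination of exponentials $\exp(i\mu t)$ with $|\mu|\le\omega$. Periodicity allows only $\mu\in2\omega\mathbb Z$, so both sides are constant.

Differentiating $T_t|a|$ and $(T_ta)^2=|T_ta|^2$ at $t=0$, we get
$$L|a|=0,\qquad a\circ La=0.$$
Since $a\in R(L)$ and $La\ne0$, (iv) fails.

Let $c$ be the support of $a^+$. The $V(c)$-component of $a\circ La=0$ is $a^+\circ P_cLa=0$, so $P_cLa=0$. Thus $La^+=La/2$ is nonzero while $P_cLa^+=0$. By Theorem 3.6, (i) fails. □

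**Remark 3.9.** It is asked in [9, Remark 3.15] whether the pseudo w-P and pseudo Jordan w-P properties agree for Lyapunov transformations. They do not. For any nonzero real skew-symmetric $A$, the map $L_A$ has the first property by Lemma 3.1 and lacks the second by Theorem 3.8.

**Remark 3.10.** In the setting of Theorem 3.2, consider the proximal point method, in which $x_{k+1}$ solves $LCP(L+I,q-x_k)$. Here (3) holds with $f=x_{k+1}-x_k$. By (4),
$$\|x_{k+1}-\bar x\|^2+\|f\|^2\le\|x_k-\bar x\|^2$$
for every solution $\bar x$. So $\eta_k=dist(x_k,SOL(L,q))$ satisfies $\eta_{k+1}^2+\kappa\eta_{k+1}^6\le\eta_k^2$, and $\eta_k=O(k^{-1/4})$ in every dimension. Under the w-$P_2'$ property, the same argument gives linear convergence.

## 4. $R_\#$-PROPERTY AND NONPOSITIVE DATA

In this section $L$ is an arbitrary Z-transformation. The main result is Theorem 4.4. Facial reduction loses a square root at each step. We avoid these repeated losses by testing approximate solutions against a single resolvent, whose size is determined in Lemma 4.2.

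Call an idempotent $a$ *invariant* if $L(V(a))\subseteq V(a)$. In that case, for $y\in K_{e-a}$ and $t\ge0$, we have $T_t^*y\ge0$ and $\langle a,T_t^*y\rangle=0$. Hence
$$L^*(V(e-a))\subseteq V(e-a),\qquad L(V(e-a)^\perp)\subseteq V(e-a)^\perp.\tag{9}$$
In particular, if $a\le b$ are invariant, then $L_{[b-a]}$ is a quotient of $L_{[b]}$.

The elements $x\ge0$ for which $\|T_tx\|$ grows at most polynomially form a face $K_c$. The idempotent $c$ is the largest invariant one for which $L_{[c]}$ is semipositive stable. We fix the notation
$$p=e-c,\qquad\nu=\text{the index of }L_{[c]},\qquad m=\begin{cases}\nu&\text{if }p=0,\\ \nu+1&\text{if }p\ne0,\end{cases}$$
with $\nu=0$ if $c=0$. Thus $p=0$ exactly when $L$ is semipositive stable, and then $m$ is the index of $L$.

**Lemma 4.1.** *There is an $h\in V(p)$ with $h\ge p$ and $L^*h\le-p$.*

*Proof.* Suppose not. Then the subspace $\{(h,-L^*h):h\in V(p)\}$ of $V(p)\times V(p)$ misses the interior of $K_p\times K_p$. Separation gives a nonzero $z\in K_p$ with $L_{[p]}z\ge0$. Hence $0\le\exp(-tL_{[p]})z\le z$ for $t\ge0$.

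So the support $b$ of $z$ is invariant for $L_{[p]}$, and $L_{[b]}$ is semipositive stable. By (9) in $V(p)$, the idempotent $p-b$ is invariant for $L^*$. By (9) for $L^*$, the idempotent $c+b$ is invariant for $L$.

Let $x\in K_{c+b}$ be the eigenvector of $L_{[c+b]}$ given by Theorem 2.1, with eigenvalue $\lambda$. Either $P_bx$ is an eigenvector of $L_{[b]}$ for $\lambda$, or $x\in V(c)$. In both cases $\lambda\ge0$, which contradicts the maximality of $c$. □

On $V(c)$, consider the positive maps
$$R_\varepsilon=(L_{[c]}+\varepsilon I)^{-1}=\int_0^\infty\exp(-\varepsilon t)\,T_t\,dt\qquad(\varepsilon>0).$$
For $k=0,1,\dots$, the elements $x\in K_c$ with $\|R_\varepsilon x\|=O(\varepsilon^{-k})$ as $\varepsilon\to0$ form a face $K_{c_k}$. Each $c_k$ is invariant, since $R_\varepsilon$ commutes with $T_t$. The pole of $R_\varepsilon$ at $0$ has order $\nu$, so $c_k=c$ exactly when $k\ge\nu$. Filtrations of this kind go back to Rothblum [14] for nonnegative matrices and to Tam and Schneider [17] for cones. Put
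$$p_0=c_0,\qquad p_k=c_k-c_{k-1},\qquad g(\varepsilon)=R_\varepsilon^*c.$$
Let $g_{ij}(\varepsilon)$, for $i\le j$, be the Peirce components of $g(\varepsilon)$ with respect to $p_0,\dots,p_\nu$.

**Lemma 4.2.** *For $0<\varepsilon\le1$,*
$$\|g_{ij}(\varepsilon)\|\le C\varepsilon^{-(i+j)/2},\qquad g(\varepsilon)\ge\kappa\sum_k\varepsilon^{-k}p_k.\tag{10}$$
*Moreover, $m\le2r-1$.*

*Proof.* We may assume $c\ne0$. The function $g$ is rational, decreases with $\varepsilon$, and takes values in the relative interior of $K_c$. We have $\langle g(\varepsilon),p_k\rangle=tr(R_\varepsilon p_k)=O(\varepsilon^{-k})$, so (1) gives the first estimate.

Let $\Delta_\varepsilon$ multiply the $(i,j)$ Peirce component by $\varepsilon^{(i+j)/2}$. This is the quadratic representation of $\sum\varepsilon^{k/2}p_k$, so it is an automorphism of $K_c$. The function $\Delta_\varepsilon g(\varepsilon)$ is bounded and rational in $\sqrt\varepsilon$, so it has a limit $\hat g\ge0$ at $0$. For the second estimate, it suffices to show that $\hat g$ lies in the relative interior of $K_c$.

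Suppose that $\langle\hat g,x\rangle=0$ with $0\ne x\in K_c$. For $\lambda\ge1$ we have $0\le g(\lambda\varepsilon)\le g(\varepsilon)$. Applying $\Delta_\varepsilon$ and letting $\varepsilon\to0$ gives $0\le\Delta_\lambda^{-1}\hat g\le\hat g$. Hence
$$\sum_{i\le j}\lambda^{-(i+j)/2}\langle\hat g_{ij},x_{ij}\rangle=0\qquad\text{for all }\lambda\ge1.$$
Let $k$ be largest with $x_{kk}\ne0$. Then $x\in V(c_k)$, and the coefficient of $\lambda^{-k}$ gives $\langle\hat g_{kk},x_{kk}\rangle=0$. That is, $tr(R_\varepsilon x_{kk})=o(\varepsilon^{-k})$.

For $k=0$ this is impossible, since this function is positive and decreasing in $\varepsilon$. For $k\ge1$, rationality improves the estimate to $O(\varepsilon^{1-k})$. Then $x_{kk}\in V(c_{k-1})\cap V(p_k)=\{0\}$, again a contradiction. This proves (10).

Next, suppose that $j\ge2$, $p_j\ne0$ and $p_{j-1}=p_{j-2}=0$. By Theorem 2.1, $L_{[p_j]}$ has an eigenvector $x\in K_{p_j}$ with an eigenvalue $\lambda\ge0$. The element $z=Lx-\lambda x$ lies in $V(c_j)$ and has $z_{jj}=0$. So it has only components $(i,l)$ with $i\le j-3$ and $l\le j$. By (10),
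$$\kappa\varepsilon^{1-j}\le(\lambda+\varepsilon)\langle g(\varepsilon),x\rangle=tr(x)-\langle g(\varepsilon),z\rangle=O(\varepsilon^{3/2-j}),$$
which is impossible.

Thus, for each $j\ge2$ with $p_j\ne0$, one of $p_{j-1},p_{j-2}$ is nonzero. Since $p_\nu\ne0$, we get $\nu\le2\,rank(c)-1$, and hence $m\le2r-1$. □

**Lemma 4.3.** *Let $m\ge1$. Let $x,y$ lie in a bounded subset of $K$, with $\|Lx-y\|\le\delta$ and $0<\delta\le1$. Then*
$$\langle p,x+y\rangle\le C\delta,\qquad\langle e-c_1,x\rangle+\langle e-c_0,y\rangle\le C\delta^{1/m}.$$
*In particular, $x\ge0$ and $Lx\ge0$ imply $x\in V(c_1)$ and $Lx\in V(c_0)$.*

*Proof.* By Lemma 4.1, $\langle p,x+y\rangle\le\langle h,y-Lx\rangle\le C\delta$.

Put $\varepsilon=\delta^{1/m}$, $g=g(\varepsilon)$ and $\Sigma=\langle g,y+\varepsilon x\rangle$. By (10),
$$\langle p_k,y\rangle\le C\varepsilon^k\Sigma,\qquad\langle p_k,x\rangle\le C\varepsilon^{k-1}\Sigma.\tag{11}$$
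So it suffices to prove that $\Sigma\le C$.

Write $x=P_cx+\sum_kx_k+P_px$, where $x_k$ is the Peirce component between $p_k$ and $p$. We have $\langle g,(L+\varepsilon I)P_cx\rangle=\langle c,x\rangle$, $\|P_px\|\le C\delta$ and $\|g\|\le C\varepsilon^{-\nu}$. Therefore
$$\Sigma\le\langle c,x\rangle+C\delta\varepsilon^{-\nu}+\sum_k|\langle g,Lx_k\rangle|.$$
The first two terms are bounded, and the sum is absent if $p=0$.

Let $p\ne0$, so that $\delta=\varepsilon^{\nu+1}$. By (1) and (11), $\|x_k\|^2\le C\delta\varepsilon^{k-1}\Sigma$. The element $x_k$ is orthogonal to $V(e-c_k)$, and by (9) so is $Lx_k$. Hence only the components $g_{ij}$ with $i\le k$ contribute to $\langle g,Lx_k\rangle$. It follows that
$$|\langle g,Lx_k\rangle|\le C\varepsilon^{-(k+\nu)/2}\big(\delta\varepsilon^{k-1}\Sigma\big)^{1/2}=C\Sigma^{1/2}.$$
Thus $\Sigma\le C+C\Sigma^{1/2}$, and $\Sigma$ is bounded. For the last assertion, take $y=Lx$ and let $\delta\to0$. □

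If $m=0$, then $c_0=c_1=e$, and the quantities estimated in Lemma 4.3 are zero.

**Theorem 4.4.** *Let $L$ be a Z-transformation and let $q\le0$.*

(i) *If $FEA(L,q)\ne\emptyset$, then on bounded sets*
$$dist(z,FEA(L,q))\le C\big(\|z^-\|+\|(Lz+q)^-\|\big)^{\theta},$$
*where $\theta=1/(2m)$ for $m\ge1$, and $\theta=1$ for $m=0$.*

(ii) *If $SOL(L,q)\ne\emptyset$, then $LCP(L,q)$ has an error bound with the following exponent:*

| | $\nu\le1$ | $\nu\ge2$ |
|---|---|---|
| $L$ semipositive stable | $1$ | $1/(2\nu-2)$ |
| otherwise | $1/2$ | $1/(2\nu+2)$ |

*In particular, both bounds hold with exponent $1/(4r-2)$.*

*Proof.* On $V(c_0)$, the maps $R_\varepsilon$ are bounded as $\varepsilon\to0$. So $L_{[c_0]}$ has a positive inverse. On $V(c_1)$, the maps $\varepsilon R_\varepsilon$ are bounded and rational. So they converge to a positive projection onto $N_1=N(L)\cap V(c_1)$. Hence $N_1$ is spanned by $N_1\cap K$. Since we work on bounded sets, we need only consider small residuals.

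(i) The subspace
$$N=\{(u,Lu):u\in V(c_1),\ Lu\in V(c_0)\}$$
is spanned by the pairs $(L_{[c_0]}^{-1}w,w)$ with $w\in K_{c_0}$ and the pairs $(n,0)$ with $n\in N_1\cap K$. All these pairs lie in $K\times K$.

Fix a feasible $x^0$, and put $s^0=Lx^0+q$. Since $0\le s^0\le Lx^0$, Lemma 4.3 gives $x^0\in V(c_1)$ and $s^0\in V(c_0)$. So $(x^0,s^0)+N$ is the solution set of the linear system
$$x\in V(c_1),\qquad s\in V(c_0),\qquad s=Lx+q.$$

Given $z$, put $x=z^+$, $s=(Lz+q)^+$ and $\delta=\|z^-\|+\|(Lz+q)^-\|$. Then $\|Lx+q-s\|\le C\delta$. Apply Lemma 4.3 with $y=s-q\ge s$, and then apply (2). This shows that $(x,s)$ satisfies the linear system up to an error $C\delta^\theta$. So $(x,s)$ is within $C\delta^\theta$ of $(x^0,s^0)+N$. Lemma 2.3 in $V\times V$ now gives a feasible point within $C\delta^\theta$ of $x$, and hence of $z$.

(ii) Let $(x,y,f)$ satisfy (3), and put $\delta=\|f\|$. By the Z-property and $q\le0$,
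$$\|y\|^2=\langle y,Lx\rangle+\langle y,q\rangle+\langle y,f\rangle\le\delta\|y\|.$$
So $\|Lx+q\|\le2\delta$. Taking $f=0$ and using Lemma 4.3, we obtain, for a fixed solution $x^0$,
$$SOL(L,q)=\{x\ge0:Lx+q=0\}=(x^0+N_1)\cap K.$$
Lemma 2.3 and (2) therefore give
$$dist(x,SOL(L,q))\le C\big(\delta+\langle e-c_1,x\rangle^{1/2}\big).\tag{12}$$

Apply Lemma 4.3 to the pair $(x,-q)$. If $\nu\le1$, then $e-c_1=p$, and we obtain the first column of the table. If $p\ne0$, we obtain the exponent $1/(2\nu+2)$.

It remains to treat the case $p=0$, $\nu\ge2$. Choose $x'$ with $Lx'=-q$ and $\|x-x'\|\le C\delta$. Then $\langle g(\varepsilon),-q+\varepsilon x'\rangle=tr(x')$, and so
$$\varepsilon\langle g(\varepsilon),x\rangle\le C+C\delta\varepsilon^{1-\nu}.$$
Take $\varepsilon=\delta^{1/(\nu-1)}$. By (10), $\langle e-c_1,x\rangle\le C\varepsilon$, and (12) gives the exponent $1/(2\nu-2)$.

The last assertion follows from $m\le2r-1$. □

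**Corollary 4.5.** *Let $L$ be a Z-transformation, let $q\le0$, and let $SOL(L,q)\ne\emptyset$. If $L$ has the $R_\#$-property, then $LCP(L,q)$ has an error bound with exponent $1/2$. If $L$ has the pseudo SSM-property, it has one with exponent $1$.*

*Proof.* Suppose that $\nu\ge2$, and put $z=\lim_{\varepsilon\to0}\varepsilon^\nu R_\varepsilon c$. Then $0\ne z\ge0$ and $Lz=0$. Also $z=-\lim\varepsilon^{\nu-1}LR_\varepsilon c$ lies in $R(L)$. So the $R_\#$-property forces $\nu\le1$. The pseudo SSM-property implies both the $R_\#$-property and semipositive stability. Now apply Theorem 4.4(ii). □

The exponent $1/2$ cannot be improved here. The Z-transformation $L(X)=-X_{22}E_{22}$ on $S^2$ has the $R_\#$-property. For $q=0$, the matrix $(1,t)^T(1,t)$ has residual $O(t^2)$ and is at distance at least $t$ from the solution set.

The next example concerns semipositive stable maps. It shows that Theorem 4.4(i) is sharp for every odd $\nu$, and that Theorem 4.4(ii) is sharp for every even $\nu\ge2$.

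**Example 4.6.** Let $J$ be the $k\times k$ nilpotent matrix with $Je_1=0$ and $Je_j=e_{j-1}$. Choose $v$ so that the companion matrix $J+e_kv^T$ has all its eigenvalues equal to $-1$. Lyapunov's theorem gives a positive definite $X_0$ for which $JX_0+X_0J^T$ is negative definite on $e_k^\perp$. So
$$W=\gamma E_{kk}-JX_0-X_0J^T$$
is positive definite for large $\gamma$. For $0<\tau\le1$, put $D=diag(1,\tau,\dots,\tau^{k-1})$. Since $JD=\tau DJ$,
$$L_{-J}(DX_0D)=\tau DWD-\gamma\tau^{2k-1}E_{kk}.\tag{13}$$
Below, $\sigma>0$ is small and independent of $\tau$.

(a) Let $A=(-J)\oplus(1)$. On $S^{k+1}$, the map $L_A$ is semipositive stable, with $\nu=2k-1$ and $c_0=E_{k+1,k+1}$. Put
$$Z_\tau=\begin{pmatrix}DX_0D&\sigma\sqrt\tau\,e_1\\ \sigma\sqrt\tau\,e_1^T&1\end{pmatrix}\ge0.$$
By (13), $L_A(Z_\tau)+\gamma\tau^{2k-1}E_{kk}$ is congruent to $\begin{pmatrix}W&\sigma e_1\\ \sigma e_1^T&2\end{pmatrix}\ge0$. So $Z_\tau$ violates the constraints of $FEA(L_A,0)$ by $O(\tau^{2k-1})$.

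By Lemma 4.3, the off-diagonal column $b$ of a feasible matrix satisfies $(I-J)b=0$, so $b=0$. Hence $Z_\tau$ is at distance at least $\sigma\sqrt\tau$ from the feasible set. The best exponent is therefore $1/(2\nu)=1/(4r-6)$.

(b) On $S^{2k}$, define
$$L\begin{pmatrix}X&U\\U^T&Y\end{pmatrix}=-\begin{pmatrix}JX+XJ^T+Y&JU\\U^TJ^T&0\end{pmatrix}.$$
This is a Lyapunov transformation minus a positive map, so it is a Z-transformation. It is nilpotent, with $\nu=2k$. By (13), the matrix
$$Z_\tau=\begin{pmatrix}DX_0D&\sigma\sqrt\tau\,E_{11}\\ \sigma\sqrt\tau\,E_{11}&\tau DWD\end{pmatrix}\ge0$$
satisfies $\|L(Z_\tau)\|=\gamma\tau^{2k-1}$.

A solution of $LCP(L,0)$ has $X\ge0$ and $L_{-J}(X)=Y\ge0$. Since $c_0=0$ for $L_{-J}$, Lemma 4.3 gives $Y=0$, and so $U=0$. The best exponent is therefore $1/(2\nu-2)=1/(2r-2)$.

**Remark 4.7.** In Example 4.6(a), the singularity degree is at least $k$. Recall that a facial reduction step cuts the current face of $K\times K$ by a functional that is nonnegative on that face and vanishes on the graph of $L_A$. Let $F_j$ be the face of pairs supported in the leading $j\times j$ blocks, where $j\le k$.

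If the current face contains $F_j$, such a functional restricts to a pair $(U,H)$ of positive semidefinite $j\times j$ matrices. Relation (13) in size $j$ gives
$$\langle U,DX_0D\rangle+\tau\langle H,DWD\rangle=\gamma\tau^{2j-1}H_{jj}.$$
Letting $\tau\to0$ shows that $U=0$ and $H=H_{jj}E_{jj}$. So the next face contains $F_{j-1}$. The final face does not contain $F_1$, by Lemma 4.3, and hence at least $k$ steps are needed. Sturm's theorem thus gives an exponent of at most $2^{-k}$, while Theorem 4.4 gives the true value $1/(4k-2)$.

## REFERENCES

[1] Balaji, R., Parthasarathy, T., Sampangi Raman, D., and Vetrivel, V., "On the Lipschitz continuity of the solution map in semidefinite linear complementarity problems", *Mathematics of Operations Research*, 30 (2005) 462-471.

[2] Chandrashekaran, A., Parthasarathy, T., and Vetrivel, V., "On the $P_2'$ and $P_2$-properties in the semidefinite linear complementarity problem", *Linear Algebra and its Applications*, 432 (2010) 134-143.

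[3] Facchinei, F., and Pang, J.-S., *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

[4] Faraut, J., and Korányi, A., *Analysis on Symmetric Cones*, Oxford University Press, Oxford, 1994.

[5] Gowda, M.S., "Completely mixed linear games and irreducibility concepts for Z-transformations over self-dual cones", arXiv:2310.13464.

[6] Gowda, M.S., and Song, Y., "On semidefinite linear complementarity problems", *Mathematical Programming*, 88 (2000) 575-587.

[7] Gowda, M.S., Sznajder, R., and Tao, J., "Some P-properties for linear transformations on Euclidean Jordan algebras", *Linear Algebra and its Applications*, 393 (2004) 203-232.

[8] Gowda, M.S., and Tao, J., "Z-transformations on proper and symmetric cones", *Mathematical Programming*, 117 (2009) 195-221.

[9] Jeyaraman, I., Bisht, K., and Sivakumar, K.C., "Extensions of P-property, $R_0$-property and semidefinite linear complementarity problems", *Yugoslav Journal of Operations Research*, 27 (2017) 135-151.

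[10] Lourenço, B.F., "Amenable cones: error bounds without constraint qualifications", *Mathematical Programming*, 186 (2021) 1-48.

[11] Luo, Z.-Q., and Tseng, P., "Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem", *SIAM Journal on Optimization*, 2 (1992) 43-54.

[12] Pataki, G., "Strict complementarity in semidefinite programming, singularity degree, and the (dis)connection of forward and backward errors", arXiv:2607.12942.

[13] Robinson, S.M., "Some continuity properties of polyhedral multifunctions", *Mathematical Programming Study*, 14 (1981) 206-214.

[14] Rothblum, U.G., "Algebraic eigenspaces of nonnegative matrices", *Linear Algebra and its Applications*, 12 (1975) 281-292.

[15] Schneider, H., and Vidyasagar, M., "Cross-positive matrices", *SIAM Journal on Numerical Analysis*, 7 (1970) 508-519.

[16] Sturm, J.F., "Error bounds for linear matrix inequalities", *SIAM Journal on Optimization*, 10 (2000) 1228-1248.

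[17] Tam, B.-S., and Schneider, H., "On the invariant faces associated with a cone-preserving map", *Transactions of the American Mathematical Society*, 353 (2001) 209-245.

[18] Tao, J., "Some w-P properties for linear transformations on Euclidean Jordan algebras", *Pacific Journal of Optimization*, 5 (2009) 525-547.

[19] Zhou, Z., and So, A.M.-C., "A unified approach to error bounds for structured convex optimization problems", *Mathematical Programming*, 165 (2017) 689-728.
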